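# How Much Does the Chicken and Egg Argument Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to prove a high probability bound for a learning algorithm is to guess a deterministic threshold, bound the noise as if the process stayed below it, and confirm the guess with a martingale inequality. Chou, Sandhu, Wang and Yu turned this argument into a general recipe whose input is a *moment profile*. We ask whether the recipe is complete: does it prove every convergence rate that the profile implies?

We answer this under two regularity conditions that are typical of squared distances. Suppose the noise grows at most like the power $\alpha<1$ of the objective, and let $n=1/(1-\alpha)$. Then every true rate is provable, with the same failure probability, up to a factor $(Cn)^n$. This factor is optimal apart from the value of $C$, and for $\alpha=1$ no constant factor suffices. The proof identifies the worst process with a given profile. Up to constants, it is the output of the recipe itself when the failure budgets are drawn independently and uniformly at random.

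## 1 Introduction

In most learning algorithms the size of the noise depends on the current error. Bounding the error then requires a bound on the noise, and conversely. The usual way out of this "chicken and egg" problem [HLPR19] is to stop the process when it crosses a threshold, and to show by concentration that the stopped process never gets there.

Chou, Sandhu, Wang and Yu [CSWY20] made this into a general recipe. It summarizes the dynamic by a moment profile, which bounds the size, mean and variance of one step in terms of the threshold. An *interval analysis* then cuts time into pieces, gives each piece a threshold and a failure budget, and takes a union bound.

Those authors pose the best choice of intervals as an optimization problem. We ask how its value compares with the best bound that is actually true. To our knowledge this comparison has not been made. The following puzzle shows that the two can be far apart.

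### 1.1 A warm-up puzzle about doubling

A fortune starts at $1$. In each of $T\ge2$ rounds it doubles with probability $p=T^{-2}$ and otherwise stays put. How large can it get, with confidence $1-p^3$? The chance of six or more doublings is at most $(Tp)^6=p^3$, so the answer is at most $32$.

Now try to prove this with thresholds. Guess bounds $\Lambda_0,\Lambda_1,\dots$, and retain only the fact that round $t$ gains at most $\Lambda_{t-1}$, with probability $p$. Two given consecutive rounds are both won with probability $p^2$, which is too likely to ignore. So the guess must satisfy $\Lambda_t\ge\Lambda_{t-1}+\Lambda_{t-2}$. The best provable bound grows like the Fibonacci numbers, whichever concentration inequality is used.

### 1.2 A running example: strongly convex SGD

> **Setup and moment profile of SGD.** Let $f$ be $\lambda$-strongly convex on a closed convex set, with minimizer $w^*$. Projected SGD uses step sizes $1/(\lambda t)$ and stochastic subgradients $\hat g_t$ with $\|\hat g_t\|\le G$ and conditional mean $g_t\in\partial f(w_{t-1})$. Let $X_t=\|w_t-w^*\|^2$, and rescale so that $\lambda=G=1$.
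>
> Strong convexity gives $g_t^\top(w_{t-1}-w^*)\ge X_{t-1}$. Hence $X_t\le1$ for all $t$, and
> $$X_t\le\Big(1-\frac2t\Big)X_{t-1}+\frac{2\zeta_t}{t}+\frac1{t^2},\qquad \zeta_t=(g_t-\hat g_t)^\top(w_{t-1}-w^*).$$
> So $Y_t=t^2X_t$ satisfies $Y_t\le Y_{t-1}+N_t$, where $N_1=1$ and $N_t=1+2t\zeta_t$ for $t\ge2$. When $Y_{t-1}\le\Lambda$, the step $N_t$ has conditional mean $1$ and variance at most $16\Lambda$, and it is within $8\sqrt\Lambda$ of its mean.

The recipe gives $tX_t=O(\log(1/\delta))$ at a fixed time and $tX_t=O(\log(1/\delta)+\log\log t)$ at all times. Our description of the worst process contains both bounds. It also controls how the errors at different times interact.

**Theorem 1.1 (Weighted errors of SGD).** *Let $c_t\ge0$ be deterministic weights and $c^*=\sup_{u>0}\sum_{u\le t<2u}c_t$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,*
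$$\sum_{t\ge1}c_t\,tX_t\le\frac{CG^2}{\lambda^2}\Big(\sum_{t\ge1}c_t+c^*\log\frac1\delta\Big).$$

### 1.3 The completeness problem

A *rate* is any sequence $r_t\in(0,\infty]$. It is *true* for a profile, with failure probability $\delta$, if every process with that profile satisfies $\Pr[\exists t,\ Y_t>r_t]\le\delta$. Last iterate convergence is the case of a single finite $r_t$. Strong uniform convergence is the case where all $r_t$ are finite.

The recipe could miss a true rate for two reasons. It charges the noise at the threshold, although the process is usually far below it. It also adds up failure probabilities, although a real failure may need bad luck in many intervals at once. The completeness problem is to determine the cost of these two simplifications.

### 1.4 Tackling the completeness problem using random budgets

Fix geometrically increasing thresholds. Given budgets $\delta_0,\delta_1,\dots$, keep the $j$-th threshold for as long as a Chernoff bound with budget $\delta_j$ allows, and then move to the next one. This produces a *staircase*. The recipe uses it with $\sum_j\delta_j\le\delta$. We instead draw the budgets at random.

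**Theorem 1.2 (Informal, see Theorem 3.1).** *Let the $\delta_j$ be independent and uniform on $(0,1)$. For a regular profile, every process can be coupled to stay below the random staircase forever. Conversely, up to constants, a single process stays above it forever.*

So the worst process is a deterministic function of one independent random variable per level. The same process is worst at all times and all confidence levels.

### 1.5 A complete answer for regular profiles

Say that a profile has *degree* $\alpha$ if its bounds on the size, mean and standard deviation of a step grow at most like $\Lambda^\alpha$. The profiles in the three applications of [CSWY20] have degree $1/2$. (For PCA this holds in the local region, and for the bandit along a fixed action sequence.) Multiplicative noise has degree $1$.

**Theorem 1.3 (Informal, see Theorems 4.1 and 4.2).** *For a regular profile of degree $\alpha<1$, let $n=1/(1-\alpha)$. If a rate $r$ is true with failure probability $\delta\le1/2$, then an explicit interval analysis proves $(Cn)^nr$ with the same $\delta$. On some such profiles every threshold proof loses a factor $(cn)^n$. In degree $1$ the loss is unbounded.*

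**A test for all rates.** The proof gives an explicit series $\Pi(r)$. The worst failure probability of $r$, when at most $1/2$, lies between $\Pi((Cn)^nr)$ and $\Pi(r)$.

**Completeness for actual algorithms.** For contractive iterations in Euclidean space, passing to a scalar profile also loses only a constant factor. The worst process is realized by SGD on a quadratic in the plane (Theorem 5.1).

**Scope.** Neither regularity condition can be dropped (Appendix A). Our negative results concern a given recursion, and changing the objective can help, as taking logarithms does in the puzzle. We do not optimize constants.

### 1.6 Related work

The pull-out lemma is due to Chou and Wang [CW20]. Moment profiles and interval analysis are from [CSWY20]. Earlier analyses of SGD used concentration inequalities tailored to its recursion [RSS12, HLPR19].

The closest later work is that of Pham, Rinaldo and Sarkar [PRS25]. They prove the uniform rate $(\log\log t)/t$ for recursions with polynomial noise bounds and step sizes of order $1/t$, and show that it is optimal for a Robbins–Monro scheme. Chen, Maguluri and Zubeldia [CMZ23] iterate threshold arguments to handle multiplicative noise. Bonnerjee and Ramdas [BR26] construct data-dependent envelopes, whereas our rates are deterministic. Limits on uniform rates are known for estimation [DH24] and for SGD on smooth convex objectives [LCW26]. These works give sufficient conditions, or lower bounds for particular problems. Our bounds match for each profile and each rate.

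Several of our tools have known ancestors.

- Geometric peeling and series tests come from the law of the iterated logarithm [Erd42, HRMS21].
- Bounding a crossing probability from below by stopping an exponential martingale is classical; see [Fre75].
- Domination by one independent variable per level appears in the analysis of search heuristics [Doe19].
- Burkholder's method (see [FRS18]) is complete for martingale inequalities in an abstract sense, but leaves one to find a suitable function.

### 1.7 Organization of the paper

Section 2 defines profiles, threshold proofs and staircases. Section 3 identifies the worst process, and Section 4 determines the loss of the recipe. Section 5 returns to SGD. Appendix A discusses the regularity conditions.

## 2 Preliminaries

**Notations.** Time is $t=0,1,2,\dots$, and processes are adapted to a filtration $\{\mathcal F_t\}$. We set $\min\emptyset=\infty$ and $\sup\emptyset=0$. The symbol $E=(E_0,E_1,\dots)$ always denotes independent exponential variables of mean $1$, so the numbers $e^{-E_j}$ are uniform budgets. Couplings may enlarge the probability space. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

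### 2.1 Moment profile, regularity, and threshold proof

The recipe starts from a recursion $X_t\le H_tX_{t-1}+N_t$ with deterministic $H_t>0$. After dividing by $H_1\cdots H_t$ and by a bound on $X_0$, we may assume that $H_t=1$ and that the process starts at or below $1$.

**Definition 2.1 (Moment profile).** A profile consists of nondecreasing functions $B_t,\mu_t,\sigma_t:(0,\infty)\to[0,\infty)$ for $t\ge1$, with $\sigma_t\le B_t$. Its *noiseless path* is $m_0=1$, $m_t=m_{t-1}+\mu_t(m_{t-1})$. The moment bounds at threshold $\Lambda$ are
$$\mathbb E[N_t\mid\mathcal F_{t-1}]\le\mu_t(\Lambda),\quad \mathrm{Var}[N_t\mid\mathcal F_{t-1}]\le\sigma_t(\Lambda)^2,\quad \big|N_t-\mathbb E[N_t\mid\mathcal F_{t-1}]\big|\le B_t(\Lambda).\tag{1}$$
Let $Y_0\le1$ and $Y_t\le Y_{t-1}+N_t$.

- $Y$ *obeys* the profile if, for all $t$ and all $\Lambda\ge m_{t-1}$, the bounds (1) hold on the event $\{Y_s\le\Lambda\text{ for all }s<t\}$.
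- $Y$ obeys it *locally* if $Y$ is positive, $Y_t=Y_{t-1}+N_t$, and (1) holds with $\Lambda=Y_{t-1}$.

The second class is contained in the first. Our upper bounds hold for the larger class, and our worst processes belong to the smaller one. In [CSWY20], $B_t$ bounds the uncentered step, which affects only constants.

**Definition 2.2 (Regularity and degree).** Let $\kappa\ge1$. A profile is *$\kappa$-regular* if, for all $t$ and $\Lambda\ge m_{t-1}$,
$$\text{(R1)}\quad B_t(\Lambda)+\mu_t(\Lambda)\le\kappa\Lambda,\qquad\qquad\text{(R2)}\quad\sigma_t(\Lambda)^2\le\kappa\Lambda\,\mu_t(\Lambda).$$
It has *degree* $\alpha\in[0,1]$ if $f(c\Lambda)\le c^\alpha f(\Lambda)$ for all $c\ge1$, $\Lambda>0$ and $f\in\{B_t,\mu_t,\sigma_t\}$.

Condition (R1) says that one step increases the scale by at most a constant factor. Condition (R2) reflects squaring: if a vector of squared length $\Lambda$ receives a small noise of variance $s$, its squared length gets drift $s$ and variance $O(\Lambda s)$. The SGD profile is $16$-regular of degree $1/2$.

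**Definition 2.3 (Threshold proof).** A threshold proof with failure probability $\delta$ is a deterministic nondecreasing sequence $\Lambda_t\ge m_t$ with the following property. Every adapted sequence $\{N_t\}$ that satisfies (1) with $\Lambda=\Lambda_{t-1}$ for all $t$ has
$$\Pr\Big[\exists t,\ 1+\sum_{i\le t}N_i>\Lambda_t\Big]\le\delta.$$
It *proves* the rate $r$ if $\Lambda_t\le r_t$ for all $t$.

This definition includes interval analysis with any choice of intervals and any concentration inequality for deterministic moment bounds. Its soundness is the pull-out lemma.

**Lemma 2.4 (Pull-out, after [CW20]).** *If $Y$ obeys the profile and $\{\Lambda_t\}$ is a threshold proof with failure probability $\delta$, then $\Pr[\exists t,\ Y_t>\Lambda_t]\le\delta$.*

*Proof.* Let $\tau=\min\{t:Y_t>\Lambda_t\}$. The steps $N_t\mathbf 1_{\tau\ge t}$ satisfy (1) with $\Lambda=\Lambda_{t-1}$. If $\tau<\infty$, then $1+\sum_{i\le\tau}N_i\ge Y_\tau>\Lambda_\tau$. ∎

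### 2.2 The staircase

Fix a $\kappa$-regular profile, and put
$$\rho=\kappa+3,\qquad b=\kappa\rho,\qquad a_j=\rho^j\quad(j\ge0).$$
On level $j$ we use the threshold $a_{j+1}$ and measure steps in units of $a_j$. Accordingly, let $\mu_{t,j}=\mu_t(a_{j+1})/a_j$, and define $B_{t,j}$ and $\sigma_{t,j}$ in the same way.

Let $\xi_{t,j}$ be the mean zero variable with the two values $B_{t,j}$ and $-\sigma_{t,j}^2/B_{t,j}$, or $\xi_{t,j}=0$ if $\sigma_{t,j}=0$. Its variance is $\sigma_{t,j}^2$. Bennett's lemma ([Ben62]; [DZ98, Lemma 2.4.1]) states that every mean zero $W\le B_{t,j}$ with variance at most $\sigma_{t,j}^2$ satisfies
$$\mathbb Ee^{xW}\le\mathbb Ee^{x\xi_{t,j}}\qquad\text{for all }x\ge0.\tag{2}$$

Define the *speed* and the *next step time* by
$$v_{t,j}(x)=\mu_{t,j}+\frac1x\log\mathbb Ee^{x\xi_{t,j}},\qquad F_j(u,x)=\min\Big\{t>u:\sum_{i=u+1}^tv_{i,j}(x)>1\Big\}.$$
The speed is continuous and nondecreasing in $x$, and we extend it to $[0,\infty]$ by limits. In particular $v_{t,j}(0)=\mu_{t,j}$. Hoeffding's lemma gives
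$$v_{t,j}(x)\le\mu_{t,j}+xB_{t,j}^2/2.\tag{3}$$
Set $F_j(\infty,x)=\infty$. Then $F_j$ is nondecreasing in $u$ and nonincreasing in $x$.

**Definition 2.5 (Staircase).** For $\ell=(\ell_0,\ell_1,\dots)$ with entries in $[0,\infty]$, let $t_0(\ell)=0$ and $t_{j+1}(\ell)=F_j(t_j(\ell),\ell_j)$. The staircase is
$$S_t(\ell)=a_{j+1}\qquad\text{for }t_j(\ell)\le t<t_{j+1}(\ell).$$

Each $t_j(\ell)$ is nonincreasing in $\ell$. Hence $S_t(\ell)$ is nondecreasing in both $t$ and $\ell$.

**Lemma 2.6.** *(a) We have $m_t\le S_t(0)$ for all $t$. Moreover, if $1\le t\le t_{j+1}(0)$, then*
$$\mu_{t,j}+B_{t,j}\le b,\qquad\sigma_{t,j}^2\le b\mu_{t,j},\qquad v_{t,j}(\infty)\le b,\qquad v_{t,j}(1/b)\le2\mu_{t,j}.$$
*(b) If the profile has degree $\alpha$ and $q=\rho^{\alpha-1}$, then $v_{t,j+k}(x)\le q^kv_{t,j}(q^kx)$ for all $k\ge0$.*

*Proof.* (a) Let $\tau_0=0$, and for $j\ge1$ let $\tau_j$ be the first time $m$ exceeds $a_j$. By (R1), $m_{\tau_j}\le(1+\kappa)a_j$ when $\tau_j$ is finite. If $\tau_{j+1}<F_j(\tau_j,0)$, then $m_{\tau_{j+1}}\le(2+\kappa)a_j<a_{j+1}$, which is absurd. By induction $\tau_j\ge t_j(0)$, and so $m\le S(0)$.

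For $t\le t_{j+1}(0)$ we therefore have $m_{t-1}\le a_{j+1}$. Conditions (R1) and (R2) give the first two inequalities, and the third follows from $\xi_{t,j}\le B_{t,j}$. Since $e^z\le1+z+z^2$ for $z\le1$, we also get $v_{t,j}(1/b)\le\mu_{t,j}+\sigma_{t,j}^2/b\le2\mu_{t,j}$.

(b) The degree condition gives $\mu_{t,j+k}\le q^k\mu_{t,j}$, and likewise for $B$ and $\sigma$. Apply (2) to $W=q^{-k}\xi_{t,j+k}$ with parameter $q^kx$. ∎

**Lemma 2.7.** *Suppose $N_t$ satisfies (1) with $\Lambda=a_{j+1}$ for $u<t<F_j(u,x)$. Given $\mathcal F_u$, with probability at least $1-e^{-x}$, we have $\sum_{i=u+1}^tN_i\le2a_j$ for all such $t$.*

*Proof.* Let $0<x<\infty$. By (2), the process $\exp\big(x\sum_{i=u+1}^t(N_i/a_j-v_{i,j}(x))\big)$ is a supermartingale on this range. The speeds sum to at most $1$ there, so a violation makes it exceed $e^x$. Apply Ville's inequality. The case $x=0$ is trivial. For $x=\infty$, use finite parameters tending to infinity on the same range. ∎

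**Lemma 2.8 (Interval analysis).** *For deterministic $\ell$, the staircase $S(\ell)$ is a threshold proof with failure probability $\sum_je^{-\ell_j}$.*

*Proof.* Take $\{N_t\}$ as in Definition 2.3, and let $W_t=1+\sum_{i\le t}N_i$. The steps in $(t_j,t_{j+1}]$ satisfy (1) at $a_{j+1}$. By a union bound, we may assume that the conclusion of Lemma 2.7 holds on every level.

If $W_{t_j}\le(1+\kappa)a_j$, then $W_t\le a_{j+1}$ for $t_j\le t<t_{j+1}$. By Lemma 2.6(a), the step at $t_{j+1}$ adds at most $\kappa a_{j+1}$. Induction on $j$ gives $W\le S(\ell)$. ∎

## 3 The Worst Process with a Given Profile

We use the constants
$$h=\frac1{16\rho},\qquad\varepsilon=\frac{h^2}{b},\qquad C_*=\frac{2\rho^2}{\varepsilon}=512\rho^4b.$$

**Theorem 3.1.** *Fix a $\kappa$-regular profile. Each inequality below holds almost surely for all $t$, under a suitable coupling with $E$.*

*(a) Every process that obeys the profile satisfies $Y_t\le S_t(E)$.*

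*(b) There is a positive process $\hat Y$ with $\hat Y_0=2\rho$ and $\hat Y_t\ge S_t(E/C_*)$, whose increments satisfy (1) at $\Lambda=\hat Y_{t-1}$ for the profile $(C_*B,C_*\mu,C_*\sigma)$.*

*(c) Suppose the profile has degree $\alpha<1$. Let $n=1/(1-\alpha)$ and $C_1=\rho C_*^{2n}$. Some process obeys the profile locally and satisfies $Y_t\ge S_t(E)/C_1$.*

**User manual.** Any nondecreasing functional of the path can be bounded by evaluating it on $S(E)$. No threshold has to be guessed. As intuition, when single steps are small the staircase follows $\dot y\asymp\mu_t(y)+E_j\,\sigma_t(y)^2/y$ while $y$ is on level $j$. The noise has become an extra drift whose strength is drawn once per level.

### 3.1 Step 1: Coupling analysis

**Lemma 3.2.** *Let $0=\tau_0\le\tau_1\le\cdots$ be random times, possibly infinite. Write $\Pr_j$ for probability conditional on $\tau_0,\dots,\tau_j$.*

*(i) If $\Pr_j[\tau_{j+1}<F_j(\tau_j,x)]\le e^{-x}$ for all $j$ and $x\ge0$, there is a coupling with $\tau_j\ge t_j(E)$ for all $j$.*

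*(ii) If $\Pr_j[\tau_{j+1}\le F_j(\tau_j,x)]\ge e^{-Cx}$ for all $j$ and $x\ge0$, there is a coupling with $\tau_j\le t_j(E/C)$ for all $j$.*

*Proof.* Let $G_j(t)=\Pr_j[\tau_{j+1}\le t]$ and $G_j^-(t)=\Pr_j[\tau_{j+1}<t]$. Given all the times, draw $U_j$ uniformly from $(G_j^-(\tau_{j+1}),G_j(\tau_{j+1}))$, independently over $j$.

Condition on $\tau_0,\dots,\tau_j$ and $U_0,\dots,U_{j-1}$. The possible intervals tile $(0,1)$ up to a null set, and each is selected with probability equal to its length. So the $U_j$ are independent and uniform. Put $E_j=-\log U_j$.

In case (i), $\tau_{j+1}<F_j(\tau_j,E_j)$ would imply $G_j(\tau_{j+1})\le U_j$, which is impossible. In case (ii), $\tau_{j+1}>F_j(\tau_j,E_j/C)$ would imply $G_j^-(\tau_{j+1})\ge U_j$, which is also impossible. Both claims now follow by induction, because $F_j$ is nondecreasing in its first argument. ∎

### 3.2 Step 2: Staying below the staircase

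*Proof of Theorem 3.1(a).* Let $Z_t=\max\{Y_t,m_t\}$. Let $\tau_0=0$, and $\tau_j=\min\{t:Z_t>a_j\}$ for $j\ge1$. Before $\tau_j$ both $Y$ and $m$ are at most $a_j$. So (R1) gives $Z_{\tau_j}\le(1+\kappa)a_j$ whenever $\tau_j$ is finite.

Condition on $\tau_0,\dots,\tau_j$ with $\tau_j=u<\infty$. This is an event in $\mathcal F_u$. Suppose that $\tau_{j+1}<F_j(u,x)$. Between $u$ and $\tau_{j+1}$ the path $m$ gains at most $a_j$, since $\mu_{i,j}\le v_{i,j}(x)$. So it is $Y$ that crosses $a_{j+1}=(3+\kappa)a_j$, and
$$\sum_{i=u+1}^{\tau_{j+1}}N_i>2a_j.$$
The steps $N_i\mathbf 1_{\tau_{j+1}\ge i}$ satisfy (1) at $a_{j+1}$. By Lemma 2.7, this event has conditional probability at most $e^{-x}$.

Lemma 3.2(i) now gives $\tau_j\ge t_j(E)$ for all $j$. Hence $Y_t\le a_{j+1}$ whenever $t<t_{j+1}(E)$. ∎

### 3.3 Step 3: Climbing the staircase

The process makes one bet on each level. A win clears the level early. After a small loss it stops betting and lets the drift clear the level.

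*Proof of Theorem 3.1(b).* **Construction.** Let $\tau_0=0$ and $\hat Y_0=2a_1$. Suppose stage $j$ starts at a finite time $u=\tau_j$. Let
$$u'=\min\Big\{t>u:\sum_{i=u+1}^t\mu_{i,j}>\varepsilon\Big\}.$$
Let $R_t=\sum_{i=u+1}^t\xi_{i,j}$ be a walk with fresh independent steps. Freeze it when it first leaves $(-h,1/4)$, and in any case from time $u'-1$ on. The stage ends at
$$\tau_{j+1}=\min\big\{u',\ \min\{t:R_t\ge1/4\}\big\}.$$
For $u<t\le\tau_{j+1}$, set
$$\hat Y_t=\hat Y_u+8\rho^2a_jR_t+C_*a_j\sum_{i=u+1}^t\mu_{i,j}.$$
Since $\tau_{j+1}\le u'\le F_j(u,0)$, induction gives $u'\le t_{j+1}(0)$. So Lemma 2.6(a) applies to all steps up to $u'$.

**Heights.** For $u<i<u'$ we have $\mu_{i,j}\le\varepsilon$, and therefore
$$\xi_{i,j}\ge-\sigma_{i,j}\ge-\sqrt{b\varepsilon}=-h.$$
Thus $R_t\ge-2h$, and the bet loses at most $16\rho^2ha_j=a_{j+1}$.

If $\hat Y_u\ge2a_{j+1}$, then $\hat Y_t\ge a_{j+1}$ throughout the stage. At its end, either the bet or the drift has contributed at least $2\rho^2a_j$, so $\hat Y_{\tau_{j+1}}\ge2a_{j+2}$. By induction, $\hat Y_t\ge a_{j+1}$ for all $t\ge\tau_j$. Every step of stage $j$ thus starts at or above $a_{j+1}$. The required moment bounds follow from the monotonicity of the profile and $8\rho^2\le C_*$.

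**Times.** Fix $0\le x<\infty$ and let $t=F_j(u,x)$. If $t\ge u'$, then $\tau_{j+1}\le t$ surely. Otherwise
$$\sum_{i=u+1}^t\mu_{i,j}\le\varepsilon\le\tfrac12\qquad\text{and}\qquad\sum_{i=u+1}^tv_{i,j}(x)>1.$$
By Lemma 2.6(a), this forces $x>1/b$. It also shows that the nonnegative sums $\psi_s=\sum_{i=u+1}^s\log\mathbb Ee^{x\xi_{i,j}}$ satisfy $\psi_t>x/2$.

Let $\chi$ be the minimum of $t$ and the time at which $R$ leaves $(-h,1/4)$. Optional stopping gives $\mathbb E\exp(xR_\chi-\psi_\chi)=1$. The integrand is bounded as follows.

- After an upward exit, it is at most $e^{x(b+1/4)}$.
- After a downward exit, it is at most $e^{-xh}$.
- With no exit, it is at most $e^{x/4-x/2}\le e^{-xh}$.

Consequently
$$\Pr\nolimits_j[\tau_{j+1}\le t]\ge(1-e^{-xh})\,e^{-x(b+1/4)}.$$
Since $x>1/b$, we have $1-e^{-xh}\ge h/(2b)\ge e^{-2b/h}\ge e^{-2b^2x/h}$. The probability is therefore at least $e^{-3b^2x/h}\ge e^{-C_*x}$.

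Lemma 3.2(ii) gives $\tau_j\le t_j(E/C_*)$ for all $j$. Hence $\hat Y_t\ge S_t(E/C_*)$. ∎

*Proof of Theorem 3.1(c).* Let $K=C_*^n$ and $Y=\hat Y/K$. Then $Y_0\le1$. For $f\in\{B_t,\mu_t,\sigma_t\}$ we have
$$C_*f(K\Lambda)/K\le C_*K^{\alpha-1}f(\Lambda)=f(\Lambda),$$
so $Y$ obeys the original profile locally.

Let $k$ be the least integer with $\rho^k\ge K$, so that $q^k\le1/C_*$. Lemma 2.6(b) gives $F_{j+k}(u,x)\ge F_j(u,x/C_*)$. Form $E'$ by putting $k$ fresh exponentials in front of $E$. By induction, $t_{j+k}(E')\ge t_j(E/C_*)$ for all $j$. Therefore
$$S_t(E')\le\rho^kS_t(E/C_*)\le\rho K^2Y_t=C_1Y_t.\qquad∎$$

## 4 Our Analysis of Threshold Proofs

For a rate with $r_t\ge\rho$ for all $t$, define the deadline and the cost of level $j$ by
$$d_j(r)=\sup\{t:r_t<a_{j+2}\},\qquad\ell_j(r)=\sup\Big\{x\ge0:\sum_{t=1}^{d_j(r)}v_{t,j}(x)\le1\Big\}.$$
Both may be infinite. Our test is the series
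$$\Pi(r)=\sum_{j\ge0}e^{-\ell_j(r)}.$$

**Theorem 4.1 (Completeness).** *Fix a $\kappa$-regular profile.*

*(a) If $r\ge\rho$ and $\Pi(r)<1$, then the interval analysis $S(\ell(r))$ proves $r$ with failure probability $\Pi(r)$.*

*(b) Suppose the profile has degree $\alpha<1$, and let $n=1/(1-\alpha)$. There is $\Gamma\le(Cn)^n$, with $C$ depending only on $\kappa$, such that the following holds for every rate $r$ and every $\delta\le1/2$. If all processes that obey the profile locally satisfy $\Pr[\exists t,\ Y_t>r_t]\le\delta$, then $\Gamma r\ge\rho$ and $\Pi(\Gamma r)\le\delta$.*

**Theorem 4.2 (The loss is unavoidable).** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every $\alpha\in[0,1)$, with $n=1/(1-\alpha)$, there are a $2$-regular profile of degree $\alpha$, a time $T$, and numbers $r_T$ and $\delta\le1/2$ with two properties. Every process that obeys the profile has $\Pr[Y_T>r_T]\le\delta$. Every threshold proof with failure probability $\delta$ has $\Lambda_T\ge(cn)^nr_T$.*

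*(b) For arbitrarily small $\delta$, there are a $2$-regular profile of degree $1$ and a time $T$ for which $r_T=\exp(O(\sqrt{\log(1/\delta)}))$ is true with failure probability $\delta$, while every threshold proof with that failure probability has $\Lambda_T\ge(2\delta)^{-1/4}$.*

**Section structure.** We prove Theorem 4.1 in Section 4.1 and Theorem 4.2 in Section 4.2.

### 4.1 Completeness of interval analysis

*Proof of Theorem 4.1(a).* Since $\Pi(r)<1$, every $\ell_j=\ell_j(r)$ is positive. Monotone convergence gives $\sum_{t\le d_j}v_{t,j}(\ell_j)\le1$.

If $a_{j+1}\le r_t<a_{j+2}$, then $t\le d_j$. Hence $t<t_{j+1}(\ell)$, and $S_t(\ell)\le a_{j+1}\le r_t$. Apply Lemma 2.8. ∎

For the converse, we show that each cheap level gives the random staircase a chance to fail. Many of these chances turn out to be independent.

*Proof of Theorem 4.1(b).* Let $r'=C_1r$. By Theorem 3.1(c), the event
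$$\mathcal B=\{\exists t,\ S_t(E)>r'_t\}$$
has probability at most $\delta$. In particular $r'\ge a_1$, because $S\ge a_1$ always.

Let $k$ be the least integer with $\rho^k\ge(32bn)^n$. Since $q=\rho^{-1/n}$ and $1-q\ge1/(2n)$, we have
$$\frac{q^k}{1-q}\le\frac1{16b}.\tag{4}$$
Put $\Gamma=C_1\rho^{k+1}\le(32b\rho^3C_*^2\,n)^n$. Then $\Gamma r\ge a_{k+2}$, so levels $0,\dots,k$ contribute nothing to $\Pi(\Gamma r)$. For $j\ge1$,
$$d_{j+k}(\Gamma r)=\sup\{t:r'_t<a_{j+1}\}.$$
For $x>0$, let $J(x)=\{j\ge1:\ell_{j+k}(\Gamma r)<x\}$. Then
$$\Pi(\Gamma r)=\int_0^\infty|J(x)|\,e^{-x}\,dx.\tag{5}$$

**A cheap level gives a chance to fail.** Fix $j\in J(x)$. By the definitions, there is a finite time $t^*$ with
$$r'_{t^*}<a_{j+1}\qquad\text{and}\qquad\sum_{t=1}^{t^*}v_{t,j+k}(x)>1.\tag{6}$$
For $0\le i<j$ put $x_i=q^{j+k-i}x$, and define
$$A_j=\{E_i\ge x_i\text{ for every }i<j\text{ with }x_i>1/b\}.$$
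We claim that $A_j\subseteq\mathcal B$.

Assume $A_j$ and write $t_i=t_i(E)$. Let $i<j$ and $t_i<t\le t_{i+1}$. Then $v_{t,i}(x_i)\le2v_{t,i}(E_i)$. This holds by monotonicity if $x_i>1/b$, and by Lemma 2.6(a) otherwise. Lemma 2.6(b) therefore gives
$$v_{t,j+k}(x)\le2q^{j+k-i}v_{t,i}(E_i).$$
The speeds $v_{t,i}(E_i)$ sum to at most $1+b$ over $(t_i,t_{i+1}]$. Indeed, the steps before $t_{i+1}$ contribute at most $1$, and the last step, if there is one, at most $b$. Summing over $i<j$ and using (4),
$$\sum_{t=1}^{t_j}v_{t,j+k}(x)\le\frac{2(1+b)}{16b}<1.$$
Comparison with (6) shows that $t_j<t^*$. So $S_{t^*}(E)\ge a_{j+1}>r'_{t^*}$, which proves the claim.

**Counting cheap levels.** By (4), $\sum_{i<j}x_i\le x/(16b)$. Hence $\Pr[A_j]\ge e^{-x/16}$. Also, at most $w=\lfloor x/16\rfloor$ of the $x_i$ exceed $1/b$. Since $x_i$ increases with $i$, the event $A_j$ depends only on the $E_i$ with $j-w\le i<j$.

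If $x<16$, then $A_j$ is the sure event. This contradicts $\Pr[\mathcal B]\le1/2$, so $J(x)$ is empty.

If $x\ge16$, split $J(x)$ into residue classes modulo $w$. The events $A_j$ within one class are independent. A class of size $s$ therefore satisfies $(1-e^{-x/16})^s\ge1-\delta$, which gives $s\le2\delta e^{x/16}$. Thus $|J(x)|\le\delta xe^{x/16}/8$. By (5),
$$\Pi(\Gamma r)\le\frac\delta8\int_{16}^\infty xe^{-15x/16}\,dx\le\delta.\qquad∎$$

**User manual.** For the last iterate, the test reduces to one inequality. Let $j^*$ be the least $j$ with
$$\sum_{t\le T}v_{t,j}\big(\log(1/\delta)\big)\le1.$$
Lemma 2.8, with $\ell_{j^*}=\log(1/\delta)$ and all other entries infinite, proves $Y_T\le a_{j^*+1}$. Conversely, let $r_T$ be true in the setting of Theorem 4.1(b). The level $j$ with $a_{j+1}\le\Gamma r_T<a_{j+2}$ has cost at least $\log(1/\delta)$, so $a_{j^*+1}\le\Gamma r_T$.

### 4.2 Profiles on which thresholds lose

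Both profiles below vanish for $t>T$. Both are $2$-regular, so $\rho=5$.

*Proof of Theorem 4.2(a).* Let $M=\lceil n\rceil$ and $T=iM$ for a large integer $i$. Let $p=(5T)^{-2}$ and $\delta=p^{M+1}$. For $t\le T$, take
$$B_t=\Lambda^\alpha,\qquad\mu_t=p\Lambda^\alpha,\qquad\sigma_t=\sqrt p\,\Lambda^\alpha.$$

**The truth.** Write $B=B_{t,j}\le5$. The standard bound $\mathbb Ee^{x\xi_{t,j}}\le1+p(e^{xB}-1-xB)$ gives
$$v_{t,j}(x)\le p(e^{xB}-1)/x\le5pe^{5x}.$$
Since $5pT=\sqrt p$, the event $t_{j+1}(E)\le T$ requires $\sqrt p\,e^{5E_j}>1$. The latter has probability $p^{1/10}$.

For $J=10(M+1)$, independence gives $\Pr[t_J(E)\le T]\le p^{M+1}$. By Theorem 3.1(a), the rate $r_T=5^J\le5^{30n}$ is true.

**Threshold proofs.** In Definition 2.3, let $N_t$ equal $\Lambda_{t-1}^\alpha$ with probability $p$ and $0$ otherwise, independently for $t\le T$. Any given $M$ consecutive steps are all nonzero with probability $p^M>\delta$. So $\Lambda_t\ge M\Lambda_{t-M}^\alpha$ for $M\le t\le T$, and
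$$\Lambda_T\ge M^{1+\alpha+\dots+\alpha^{i-1}}.$$
The exponent tends to $n$. For large $i$ we get $\Lambda_T\ge n^n/2\ge(5^{-31}n)^nr_T$. ∎

*Proof of Theorem 4.2(b).* Let $M$ be a positive multiple of $4$, and put $T=M^2/4$ and $\delta=2^{-M-1}$. For $t\le T$, take the multiplicative noise profile
$$B_t=\sigma_t=\Lambda/\sqrt T,\qquad\mu_t=\Lambda/T.$$

**The truth.** By (3), $v_{t,j}(x)\le25(1+x)/T$. So $t_J(E)\le T$ implies $\sum_{j<J}(1+E_j)^{-1}\le25$. By Cauchy–Schwarz, it then implies $\sum_{j<J}(1+E_j)\ge J^2/25$.

A Chernoff bound with parameter $1/2$ shows that this has probability at most $(2\sqrt e)^Je^{-J^2/50}$. That is at most $\delta$ for some $J=O(\sqrt{\log(1/\delta)})$. By Theorem 3.1(a), the rate $r_T=5^J$ is true.

**Threshold proofs.** Fix $t$ with $M\le t\le T$. Let the steps in $(t-M,t]$ be independent fair signs times $2\Lambda_{t-M}/M$, and let all other steps vanish. With probability $2^{-M}>\delta$ they sum to $2\Lambda_{t-M}$. Hence $\Lambda_t\ge2\Lambda_{t-M}$, and $\Lambda_T\ge2^{M/4}=(2\delta)^{-1/4}$. ∎

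## 5 Our Analysis of SGD

### 5.1 The staircase of the running example

*Proof of Theorem 1.1.* Normalize $\lambda=G=1$, and assume $0<\sum_tc_t<\infty$. The profile is $(B,\mu,\sigma)=(8\sqrt\Lambda,1,4\sqrt\Lambda)$, with $\rho=19$. By (3),
$$v_{t,j}(x)\le32\rho(1+x)/a_j.$$
Put $y_{j,t}=a_j/(32\rho t)$. If $S_t(E)=a_{j+2}$ for some $j\ge0$, then $t_{j+1}(E)\le t$, and so
$$y_{j,t}<1+E_j.\tag{7}$$
In that case either $y_{j,t}\le2$ or $y_{j,t}\le2E_j$. Theorem 3.1(a) therefore gives, for all $t\ge1$,
$$tX_t\le\frac{S_t(E)}t\le32\rho^3\Big(2+\sum_jy_{j,t}\mathbf 1\{y_{j,t}\le2E_j\}\Big).\tag{8}$$

Let $\varphi_j(x)=\sum_tc_t\,y_{j,t}\mathbf 1\{y_{j,t}\le2x\}$. Splitting this sum into dyadic ranges of $t$ gives $\varphi_j(x)\le4c^*x$. Take $\theta=1/(8c^*)$. Since $e^z\le1+ze^z$,
$$\mathbb Ee^{\theta\varphi_j(E_j)}\le1+\theta\,\mathbb E\big[\varphi_j(E_j)e^{E_j/2}\big]=1+2\theta\sum_tc_t\,y_{j,t}e^{-y_{j,t}/4}.$$
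For each $t$ the numbers $y_{j,t}$ form a geometric sequence of ratio $\rho$. So $\sum_jy_{j,t}e^{-y_{j,t}/4}$ is bounded by an absolute constant $C'$. By independence,
$$\mathbb E\exp\Big(\theta\sum_j\varphi_j(E_j)\Big)\le\exp\Big(2C'\theta\sum_tc_t\Big).$$
Markov's inequality and (8) finish the proof. ∎

A single nonzero weight gives last iterate convergence. For strong uniform convergence, let $L=\log(2e/\delta)$. With probability at least $1-\delta$, we have $1+E_j\le L+2\log(j+1)$ for all $j$. If $a_j\le t^2$, then $j\le\log t$. Otherwise (7) gives $\sqrt{a_j}<32\rho(L+2\log(j+1))$, which forces $j=O(L)$. In both cases (7) yields $tX_t=O(L+\log\log(t+2))$.

### 5.2 Realizing the worst process by SGD

A profile forgets that the objective comes from a vector. We now show that this costs only a constant factor.

Consider a contractive stochastic iteration in Euclidean space, such as projected SGD on a smooth strongly convex function. Let $z_t$ be its error divided by the accumulated contraction factor. Formally, assume $\|z_0\|\le1$ and $\|z_t\|\le\|\phi_t+\zeta_t\|$, where $\phi_t$ is $\mathcal F_{t-1}$-measurable and $\|\phi_t\|\le\|z_{t-1}\|$. The noise satisfies
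$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le P_t(\|z_{t-1}\|^2),\qquad\|\zeta_t\|^2\le Q_t(\|z_{t-1}\|^2).\tag{9}$$
Here $P_t\le Q_t$ are nonnegative nondecreasing functions of degree $\beta<1$. Let $m$ be the noiseless path for $\mu_t=P_t$, and assume that $Q_t(\Lambda)\le\Lambda$ for $\Lambda\ge m_{t-1}$.

This class contains the planar martingales $z_t=z_{t-1}+\zeta_t$ that satisfy (9). Before normalization, these are runs of SGD on $\|w\|^2/2$ in $\mathbb R^2$, with noise that may depend on the history.

**Theorem 5.1.** *Suppose $\Pr[\exists t,\ \|z_t\|^2>r_t]\le\delta\le1/2$ for all planar martingales in this class. Then an interval analysis of $\|z_t\|^2$ proves the rate $C_\beta r$, with failure probability $\delta$, for the whole class in every dimension. The constant $C_\beta$ depends only on $\beta$.*

*Proof.* Take $N_t=2\langle\phi_t,\zeta_t\rangle+\|\zeta_t\|^2$. If $\|z_{t-1}\|^2\le\Lambda$ and $\Lambda\ge m_{t-1}$, then $|N_t|\le3\sqrt\Lambda\,\|\zeta_t\|$. So $\|z_t\|^2$ obeys the profile
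$$B_t=6\sqrt{\Lambda Q_t(\Lambda)},\qquad\mu_t=P_t(\Lambda),\qquad\sigma_t=3\sqrt{\Lambda P_t(\Lambda)}.$$
This profile is $9$-regular of degree $(1+\beta)/2$.

Now let $Y$ be any process that obeys it locally, with centered increments $W_t$. Put $K=10^{1/(1-\beta)}$. We build a planar martingale with $\|z_t\|^2\ge Y_t/K$, starting from $z_0=(\sqrt{Y_0/K},0)$.

Given $z_{t-1}$, let $e=z_{t-1}/\|z_{t-1}\|$, and let $e^\perp$ be its rotation by a right angle. With a fresh fair sign, set
$$\zeta_t=\frac{W_t}{2K\|z_{t-1}\|}\,e\ \pm\ \sqrt{P_t(Y_{t-1})/K}\;e^\perp.$$
This has conditional mean zero, and by induction
$$\|z_t\|^2\ge\|z_{t-1}\|^2+\frac{W_t+P_t(Y_{t-1})}K\ge\frac{Y_t}K.$$
Using $Y_{t-1}\le K\|z_{t-1}\|^2$ twice, we also get
$$\|\zeta_t\|^2\le\frac{10\,Q_t(Y_{t-1})}K\le10K^{\beta-1}Q_t(\|z_{t-1}\|^2)=Q_t(\|z_{t-1}\|^2).$$
The same calculation bounds the conditional second moment by $P_t(\|z_{t-1}\|^2)$.

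So $z$ belongs to the class, and $\Pr[\exists t,\ Y_t>Kr_t]\le\delta$. Apply Theorem 4.1 to the rate $Kr$. ∎

### 5.3 Comparison with previous analysis

The strong uniform and last iterate rates of SGD are due to [RSS12] and [HLPR19]. In [CSWY20] they follow from one recursion with two choices of stopping times. Here both are read from one coupling.

For weighted sums, [HLPR19, Theorem 7.5] multiplies $\log(1/\delta)$ by the total weight. Theorem 1.1 multiplies it only by the largest weight in one dyadic range of times. For example, $c_t=1/t$ on $[1,T]$ gives $\sum_{t\le T}X_t=O(\log T+\log(1/\delta))$, a form familiar from [KT08]. Summing the strong uniform rate would give the product of the two logarithms.

Finally, the lower bound in [PRS25] concerns one rate and step sizes of order at least $1/t$. Theorems 4.1 and 5.1 decide every rate up to a constant factor, for every step size schedule that meets their hypotheses.

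## Appendix A: Details on the Regularity Conditions

Both profiles below have degree $1/2$ and satisfy one of the two conditions with $\kappa=1$. In each case, some rate holds for all processes that obey the profile locally, yet threshold proofs miss it by an unbounded factor.

**Without (R2).** Let $\mu_t=0$ and $B_t=\sigma_t=\sqrt\Lambda$. A process that obeys this profile locally is a positive supermartingale. By Ville's inequality, the constant rate $1/\delta$ holds.

A threshold proof must also cover the simple random walk, whose steps satisfy (1) for every $\Lambda\ge1$. Its thresholds are therefore unbounded.

**Without (R1).** Let $\delta<1/2$, and take $\mu_t=1$, $\sigma_t=\sqrt\Lambda$ and $B_t=\sqrt\Lambda+1/\delta$. A process that obeys this profile locally has
$$\mathbb EY_t^2\le\mathbb E(Y_{t-1}+1)^2+\mathbb EY_{t-1}.$$
Hence $\mathbb EY_2^2\le12$, and the rate $r_2=\sqrt{12/\delta}$ holds.

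Given a threshold proof, let $s=\min\{\Lambda_{t-1},1/(2\delta)\}$. A step that equals $\sqrt{s/(2\delta)}$ with probability $2\delta$, and $0$ otherwise, satisfies (1) at $\Lambda_{t-1}$. So $\Lambda_t\ge\sqrt{s/(2\delta)}$. Applying this at $t=1$ and $t=2$ gives $\Lambda_2\ge(2\delta)^{-3/4}$. The ratio $\Lambda_2/r_2$ is unbounded as $\delta\to0$.
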